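# The Cube-Root Law for Tracking Drifting Hyperplanes With Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In the concept drift model of Crammer, Even-Dar, Mansour and Vaughan, a target hyperplane in $\mathbb R^d$ turns by an angle of at most $\gamma$ per step. An adversary may change the input distribution at will, provided that hyperplanes within angle $\gamma$ disagree with probability at most $\lambda$. Those authors bounded the long-run error of the Modified Perceptron by $O((d\lambda)^{1/4}\sqrt{\lambda/\gamma})$ and asked whether the bound can be improved to $O(\sqrt{d\lambda})$.

We show that, with noise-free labels, the right rate is $\Theta(\min\{1,(d\lambda^2/\gamma)^{1/3}\})$, and that no learner with $d^{2-\delta}$ bits of memory does better by more than a constant factor. The lower bound assumes that $d$ is large, $\gamma\ge d^{-a}$ and $\lambda\ge(1+\eta)\gamma/\pi$, for any fixed $a,\delta,\eta>0$, on which its constant depends. (For $\lambda<\gamma/\pi$ the model is empty.) It allows randomization, arbitrary hypotheses and unlimited computation, and it extends tightly to every horizon and number of abrupt shifts. With $O(d^2\log^2(d/\gamma))$ bits and unlimited computation, the square-root rate is attainable up to a logarithmic factor.

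## 1 Introduction

An online classifier sees one input at a time, guesses its label, and is then told the answer. If the rule behind the labels keeps moving, the classifier has to keep learning for as long as the stream lasts. Methods in the Perceptron family are attractive for this job because they store a single weight vector and discard each example after use. We ask how much accuracy this economy costs.

We work in the model of Crammer, Even-Dar, Mansour and Vaughan [5]. The target is a hyperplane in $\mathbb R^d$ that turns by at most $\gamma$ per step, apart from $K$ arbitrary shifts. Each input comes from a distribution chosen by an adversary. The only requirement is that this distribution be *$\lambda$-good*: any two hyperplanes within angle $\gamma$ must disagree with probability at most $\lambda$. An inefficient reduction in [5] gives long-run error of roughly $\sqrt{d\lambda}$. For the Modified Perceptron, the same paper proves a bound of $O((d\lambda)^{1/4}\sqrt{\lambda/\gamma})$ and leaves open whether this can be brought down to $O(\sqrt{d\lambda})$.

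We answer this question for all learners with subquadratic memory at once. The governing quantity over $T$ steps is

$$\varepsilon=\min\left\{1,\ \left(\frac{d\lambda^2}{\gamma^2}\Big(\gamma+\frac{K+1}{T}\Big)\right)^{1/3}\right\}.\tag{1}$$

A short argument shows that the Modified Perceptron has average error $O(\varepsilon)$ using $O(d\log(2/\gamma))$ bits. Our main result is that *every* learner with $d^{2-\delta}$ bits has worst-case average error $\Omega(\varepsilon)$. This holds for large $d$, whenever $1/\gamma$ is polynomial in $d$ and $\lambda\ge(1+\eta)\gamma/\pi$ for a fixed $\eta>0$. The last condition includes the range $\gamma\le\lambda$ studied in [5]. Within these ranges, raising the memory from $O(d\log d)$ to $d^{1.99}$ bits gains at most a constant factor. Raising it slightly above $d^2$ changes the exponent.

The lower bound needs very little freedom for the adversary. Under the uniform distribution, hyperplanes at angle $\theta$ disagree with probability $\theta/\pi$, and the Modified Perceptron has long-run error $O(\sqrt{d\gamma})$. If these disagreement probabilities may be just one percent larger, the best error with subquadratic memory becomes $\Theta((d\gamma)^{1/3})$, for polynomially small $\gamma\le1/d$. The hard distributions can be fixed before the game starts.

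The proof has three parts. First, we hide the label behind several layers of Gaussian noise that change at different speeds. Second, we show that any successful predictor yields a *linear* functional that cancels this noise, by averaging its gradient over a random two-dimensional sphere. This is what lets us handle arbitrary hypotheses at a constant-factor cost. Third, we use Kashin's theorem to make the inputs $\lambda$-good without changing a single label or revealing anything further about the target.

## 2 Related Work

Helmbold and Long [11] studied a target that moves by probability mass $\Delta$ per step under a fixed distribution, and Long [15] obtained the realizable rate $O(\sqrt{d\Delta})$. Hanneke, Kanade and Yang [10] came within logarithmic factors of this rate in polynomial time for hyperplanes under the uniform distribution. Ma et al. [17] found a cube-root dependence on $\Delta$ for efficient learners of large-margin halfspaces, with supporting low-degree hardness results. Their cube root comes from label noise and limited time. Ours appears with noise-free labels and unlimited time, and it is unconditional. For arbitrary inputs, tracking guarantees are stated through convex losses [4, 12]. The smoothed adversaries of Haghtalab et al. [9] have bounded density in the whole space, whereas $\lambda$-goodness constrains only two-dimensional projections.

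Quadratic memory thresholds are known for parities [20], accurate linear regression [21], streaming linear separation [6], and other natural prediction problems [3]. Marsden et al. [18] proved memory–query tradeoffs for convex optimization. See [19, 24] for recent progress on these and on feasibility problems.

The closest work in technique is that of Blanchard [1], on finding a point in a convex set of inradius $\epsilon$ with a separation oracle. For $\delta\le1/4$, he shows that randomized algorithms with fewer than $d^{1+\delta}$ bits need $d^{-2\delta}\epsilon^{-2(1-4\delta)+o(1)}$ queries. He has stronger bounds for deterministic algorithms.

We borrow Blanchard's architecture of hidden subspaces that are probed on nested time scales. We also use the principle, from [6, 18, 1], that a short message cannot yield many robustly independent vectors nearly orthogonal to a random matrix. Our problem adds three demands. The learner need not output a vector, the inputs must be spread out in every direction, and only constant factors may be lost for randomized learners with up to $d^{2-\delta}$ bits.

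## 3 Drift With Bounded Memory

Inputs and targets are unit vectors in $\mathbb R^d$, $d\ge2$, and $\theta(u,u')$ denotes the angle between $u$ and $u'$. Fix $\gamma,\lambda\in(0,1]$.

**Definition 1 ([5])** *A distribution is **$\lambda$-good** if $\Pr(\mathrm{sign}(u\cdot x)\ne\mathrm{sign}(u'\cdot x))\le\lambda$ whenever $\theta(u,u')\le\gamma$. A sequence $u_1,\dots,u_T$ is **$K$-shift legal** if $\theta(u_t,u_{t+1})>\gamma$ for at most $K$ values of $t$.*

A randomly rotated pair at angle $\gamma$ disagrees on any fixed point with probability $\gamma/\pi$. Good distributions therefore exist only if $\lambda\ge\gamma/\pi$, which we assume throughout.

At step $t$ the learner picks a hypothesis $h_t$. The adversary picks a $\lambda$-good distribution $D_t$ and a target $u_t$, keeping the target sequence $K$-shift legal. Then $x_t\sim D_t$ is drawn and revealed with its label $y_t=\mathrm{sign}(u_t\cdot x_t)$. Let $\mathtt{err}_t$ indicate that $h_t(x_t)\ne y_t$. The *average error* is $\frac1T\sum_t\mathrm E[\mathtt{err}_t]$.

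**Definition 2** *An **$M$-bit learner** has a state $S_t\in\{0,1\}^M$ and free access to an independent, read-only random tape. Its hypothesis $h_t$ is determined by $t$, $S_t$ and the tape. Its next state is determined by these together with $(x_t,y_t)$.*

Hypotheses and update rules are arbitrary measurable functions. We write $\bar\gamma=\gamma+(K+1)/T$, so that (1) reads $\varepsilon^3=\min\{1,d\bar\gamma\lambda^2/\gamma^2\}$. The upper bounds use the following fact.

**Lemma 3 ([5, Lemma 8])** *For any $\lambda$-good distribution, unit vector $w$ and $\alpha\in(0,1/2)$, we have $\Pr(|w\cdot x|\le\alpha/\sqrt d)\le10\alpha\lambda/\gamma+2\lambda$.*

The lower bound uses the standard estimates for a $p\times q$ matrix of independent $N(0,1)$ entries, with $p\ge q$ [8]. Each of the bounds

$$s_{\max}\le\sqrt p+\sqrt q+t,\qquad s_{\min}\ge\sqrt p-\sqrt q-t\tag{2}$$

on its extreme singular values fails with probability at most $e^{-t^2/2}$.

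## 4 Two Upper Bounds

The Modified Perceptron [2, 7] keeps a unit vector $w_t$ and predicts $\mathrm{sign}(w_t\cdot x_t)$. After a mistake it replaces $w_t$ by the reflection $w_t-2(w_t\cdot x_t)x_t$. To make its memory finite, we round the result to a net of the sphere with angular radius $\gamma$. The rounded algorithm uses $O(d\log(2/\gamma))$ bits.

The analysis in [5] follows the angle to the target. The classical Perceptron potential $w_t\cdot u_t$ gives a better exponent.

**Theorem 4** *With or without rounding, the Modified Perceptron has average error at most $56\varepsilon$. If every $D_t$ is uniform, its average error is $O(\sqrt{d\bar\gamma})$.*

**Proof:** Put $u_{T+1}=u_T$ and $Y_t=|w_t\cdot x_t||u_t\cdot x_t|\,\mathtt{err}_t$. The update raises $w_t\cdot u_t$ by $2Y_t$. Rounding lowers it by at most $\gamma$. The target's move lowers it by at most $\gamma$, or by at most $2$ at a shift. The potential stays in $[-1,1]$, so $\sum_tY_t\le\bar\gamma T$.

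On a mistake, either $Y_t>\alpha^2/d$ or one of $|w_t\cdot x_t|$ and $|u_t\cdot x_t|$ is at most $\alpha/\sqrt d$. By Lemma 3, the average error is at most

$$20\alpha\lambda/\gamma+4\lambda+d\bar\gamma/\alpha^2.$$

We may assume $\varepsilon<1$. Take $\alpha=\varepsilon\gamma/(7\lambda)\le\pi/7$. Since $\varepsilon^3\ge\lambda^2/\gamma\ge\lambda^3$, the three terms are at most $3\varepsilon$, $4\varepsilon$ and $49\varepsilon$.

For uniform inputs we adapt the calculation of [7]. Let $\theta_t=\theta(w_t,u_t)$, and let $\theta_t'\le\theta_t$ be the angle to $u_t$ after the update but before rounding. Integrating in the plane of $w_t$ and $u_t$ gives

$$\mathrm E[Y_t\mid w_t,u_t]=\frac{\sin\theta_t-\theta_t\cos\theta_t}{\pi d}=\Omega(\theta_t^3/d).$$

Also $2Y_t=\cos\theta'_t-\cos\theta_t\le\theta_t(\theta_t-\theta_t')$. Hence $\mathrm E[\theta_t-\theta_t']=\Omega(\mathrm E[\theta_t^2]/d)$. Telescoping gives $\sum_t(\theta_t-\theta'_t)\le\pi\bar\gamma T$. The mistake probability is $\theta_t/\pi$, so Jensen's inequality finishes the proof. ■

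For comparison, slightly more than quadratic memory suffices to run a version of the reduction in [5]. One only has to store the examples on which Weighted Majority [14] errs. The routine proof is in the appendix.

**Theorem 5** *There is a (computationally inefficient) learner with $O(d^2\log^2(d/\gamma))$ bits whose average error is*

$$O\left(\sqrt{d\lambda\log(2/\gamma)}+\frac{(K+1)\,d\log(2/\gamma)}{T}\right).$$

## 5 A Matching Lower Bound

We first build a sequence of distributions that one hyperplane separates but that a small memory cannot follow. We then disguise these distributions as $\lambda$-good ones. Finally, we use drift to repeat the construction indefinitely.

Inputs in this section are not normalized. Normalizing them changes neither labels nor goodness, and a learner can do it for itself.

### 5.1 Hiding a Signal

**Lemma 6** *For every integer $P\ge1$ there is $c\in(0,1)$ with the following property. Let $n,k,M$ be positive integers with $n\le M\le cn^2/k$. There are a random unit vector $w\in\mathbb R^n$ and random distributions $Q_1,\dots,Q_{k^P}$ on $\mathbb R^n\times\{\pm1\}$ such that:*

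*(a) In every realization, each $Q_i$ satisfies $\mathrm E(q\cdot x)^2\le1$ for all unit vectors $q$, and $y\,w\cdot x\ge ck^{-P/2}$ almost surely.*

*(b) Fix $i$ and sample sizes $b_1,\dots,b_i$ with $b_i\le cn$. Suppose a deterministic $M$-bit learner reads $b_1$ independent examples from $Q_1$, then $b_2$ from $Q_2$, and so on through $Q_i$. Suppose its final state determines a function $f:\mathbb R^n\to[-1,1]$. Then a fresh example $(x,y)\sim Q_i$ satisfies $\mathrm E[yf(x)]\le1/10$, where the expectation is over all the randomness.*

Each input will be a weak signal plus Gaussian *masks* that are orthogonal to $w$. A linear predictor must nearly annihilate the masks in order to see the signal. The same is true of the average gradient of an arbitrary successful predictor.

Computing that average, however, would require full knowledge of the largest mask, which is what we want to keep hidden. The next lemma shows that three samples of the mask are enough.

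**Lemma 7** *Let $\Phi:\mathbb R^\ell\to[-1,1]$ be smooth with bounded gradient. Let $Z$ be an $\ell\times3$ standard Gaussian matrix, and let $\omega$ be uniform on the unit sphere of $\mathbb R^3$. Then*

$$\mathrm E_Z\big\|\mathrm E_\omega\nabla\Phi(Z\omega)\big\|^2\le1.$$

**Proof:** Let $X,X'$ be standard Gaussian vectors with correlation $\varrho$, and put $\varphi(\varrho)=\mathrm E[\Phi(X)\Phi(X')]$. The Gaussian interpolation identity, which follows from the Hermite expansion of $\Phi$, states that $\varphi'(\varrho)=\mathrm E[\nabla\Phi(X)\cdot\nabla\Phi(X')]$.

Let $\omega'$ be an independent copy of $\omega$. Given both, $Z\omega$ and $Z\omega'$ are standard Gaussian vectors with correlation $\omega\cdot\omega'$. In three dimensions this inner product is uniform on $[-1,1]$. The left side of the claim therefore equals

$$\frac12\int_{-1}^1\varphi'(\varrho)\,d\varrho=\frac{\varphi(1)-\varphi(-1)}2\le1.\qquad■$$

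The next lemma is where the bound on $M$ enters. It says that a vector computed from a short summary of a Gaussian matrix can nearly annihilate that matrix only by lying near a small subspace. That subspace does not depend on information that arrives after the summary is made.

**Lemma 8** *Let $\Gamma,W,F$ be independent, where $\Gamma$ is an $n\times\ell'$ standard Gaussian matrix. Let $S=S(\Gamma,W)\in\{0,1\}^M$ and $z=\phi(S,W,F)\in\mathbb R^n$. For each integer $r\ge1$ there is, on an enlarged probability space, a random subspace $U$ of dimension less than $r$ such that $(U,\Gamma,W)$ is independent of $F$ and*

$$\Pr\Big(\|\Gamma^\top z\|<\tfrac12\sqrt{\ell'}\,\mathrm{dist}(z,U)\Big)\le\frac{3(M+r)}{r\ell'}.$$

**Proof:** Draw independent copies $F_1,\dots,F_r$ of $F$. For every $s\in\{0,1\}^M$ put

$$z_l^s=\phi(s,W,F_l),\qquad U_l^s=\mathrm{span}(z_1^s,\dots,z_{l-1}^s).$$

Let $U=U_L^S$, where $L$ is an independent uniform index in $\{1,\dots,r\}$. Let $\nu_s$ count the indices $l$ for which $\|\Gamma^\top z_l^s\|<\frac12\sqrt{\ell'}\,\mathrm{dist}(z_l^s,U_l^s)$. Exchanging $F$ with $F_L$ shows that the probability in the lemma is $\mathrm E[\nu_S]/r$.

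Fix $s$, $W$ and the $F_l$, so that the vectors $z_l^s$ are deterministic. Given $\Gamma^\top z_1^s,\dots,\Gamma^\top z_{l-1}^s$, the vector $\Gamma^\top z_l^s$ is Gaussian with covariance $\mathrm{dist}(z_l^s,U_l^s)^2I$. A ball has the largest Gaussian measure when it is centered at the mean. So index $l$ is counted with conditional probability at most $\Pr(\chi^2_{\ell'}<\ell'/4)\le e^{-\ell'/4}$.

It follows that $\mathrm E\,e^{\ell'\nu_s/4}\le2^r$ for each $s$. By Jensen's inequality,

$$e^{\ell'\mathrm E[\nu_S]/4}\le\sum_s\mathrm E\,e^{\ell'\nu_s/4}\le2^{M+r}.$$

Taking logarithms proves the claim. ■

**Proof of Lemma 6:** Below, $C$ denotes constants that depend only on $P$ and may change from line to line. We choose $c$ last. Set

$$\ell=\lfloor n/(4P)\rfloor,\qquad m=\lfloor\ell/(2k)\rfloor,\qquad r=\lfloor m/16\rfloor.$$

The hypothesis gives $n/k\ge1/c$. For small $c$, both $m$ and $r$ are therefore large and lie between $n/(Ck)$ and $n/k$.

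*The construction.* Call the indices $1,\dots,k^P$ *stages*. For $1\le j\le P$, divide them into consecutive *$j$-blocks* of $k^{j-1}$ stages each. Draw the following independently.

- Matrices $G_1,\dots,G_P$ of size $n\times\ell$ with $N(0,1/\ell)$ entries. We also put $G_{P+1}=I_n$.
- For each $j$-block, a matrix $\Xi_{j+1}$ with $m$ columns and $N(0,1/m)$ entries. It has $\ell$ rows if $j<P$, and $n$ rows if $j=P$.
- For each of the $k$ $P$-blocks, a vector $v\sim N(0,I_n/n)$.

At a given stage, $\Xi_2,\dots,\Xi_{P+1}$ and $v$ refer to the blocks that contain that stage. An example from the stage consists of a uniform sign $y$ and the input

$$x=y\alpha v+G_1\zeta+\sum_{j=2}^{P+1}k^{-(j-1)/2}\,G_j\Xi_j\xi_j.\tag{3}$$

Here $\zeta$ and the $\xi_j$ are fresh standard Gaussian vectors. The signal strength $\alpha\le1$ will be set to $k^{-(P-1)/2}/C$.

*Separability.* Let $V$ be the orthogonal complement of all columns of $G_1,\dots,G_P$ and of the $k$ matrices $\Xi_{P+1}$. Then $\dim V\ge n-P\ell-km\ge n/2$. Call the draw *regular* if both of the following hold.

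- All the matrices and vectors drawn satisfy $\|G_j\|\le C$, $\|\Xi_j\|\le C\sqrt k$ and $\|v\|\le3$.
- The projections on $V$ of the $k$ vectors $v$ form a matrix with $s_{\min}\ge1/2$.

By (2), regularity fails with probability at most $Ck^Pe^{-n/200}$. This is at most $0.01$ for small $c$.

For a regular draw, some vector in $V$ of norm at most $2\sqrt k$ has inner product $1$ with every $v$. Its normalization $w$ is orthogonal to all the masks in (3), so $y\,w\cdot x\ge\alpha/(2\sqrt k)$ at every stage. The norm bounds also give $\mathrm E(q\cdot x)^2\le C$ for all unit $q$. We analyze the unconditioned draw and condition on regularity at the end.

*From a predictor to a vector.* Fix the stage $i$ and the learner. There are finitely many possible functions $f$. Approximate each of them, in $L^1$ of the marginal law of the test input, by a smooth, compactly supported function into $[-1,1]$. This changes $\mathrm E[yf(x)]$ by an arbitrarily small amount, so we may assume that every $f$ has this form.

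Draw an independent matrix $Z$ as in Lemma 7, and define

$$z=\mathrm E_{\tau,\omega,\xi}\ \nabla f\Big(\tau\alpha v+G_1Z\omega+\sum_{j=2}^{P+1}k^{-(j-1)/2}G_j\Xi_j\xi_j\Big),$$

where $\tau$ is uniform on $[-1,1]$. Integrating over $\tau$ shows that $\alpha v\cdot z$ is half the difference between the averages of $f$ at $\tau=1$ and at $\tau=-1$. For each $\omega$, the vector $Z\omega$ is standard Gaussian. Hence

$$|\alpha v\cdot z|\le1,\qquad\mathrm E[\alpha v\cdot z]=\mathrm E[yf(x)].\tag{4}$$

Gaussian integration by parts gives $k^{-(j-1)/2}\Xi_j^\top G_j^\top z=\mathrm E_{\tau,\omega,\xi}[\xi_jf(\cdots)]$. The right side has norm at most $1$ because $|f|\le1$. Thus

$$\|\Xi_j^\top G_j^\top z\|\le k^{(j-1)/2}\qquad(2\le j\le P+1).\tag{5}$$

Finally, let $\Phi(\zeta)$ be the average of $f(\cdots)$ over $\tau$ and $\xi$, with $\zeta$ in place of $Z\omega$. This function is independent of $Z$, and $G_1^\top z=\mathrm E_\omega\nabla\Phi(Z\omega)$. By Lemma 7 and Markov's inequality, with probability at least $0.99$,

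$$\|G_1^\top z\|\le10.\tag{6}$$

*Passing from one level to the next.* Fix $1\le j\le P$ and consider the $j$-block that contains stage $i$. In the training examples of this block and in the definition of $z$, the matrix $G_j$ is applied only to vectors in a subspace of dimension at most $\ell/2$.

- For $j\ge2$, the subspace is spanned by the $km$ columns of the $k$ matrices $\Xi_j$ in the block.
- For $j=1$, it is spanned by the $b_i$ training vectors $\zeta$ of the stage and the three columns of $Z$. Here $b_i+3\le\ell/2$ for small $c$.

Let $O$ have $\ell'=\lceil\ell/2\rceil$ orthonormal columns perpendicular to this subspace, chosen as a function of the spanning vectors. We apply Lemma 8 with these choices.

- $\Gamma=\sqrt\ell\,G_jO$.
- $F$ is the matrix $\Xi_{j+1}$ of this block, together with its vector $v$ if $j=P$.
- $W$ consists of $G_j(I-OO^\top)$ and all the underlying independent random variables other than $G_j$ and $F$.
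- $S$ is the learner's state when the block begins.

By rotational invariance, $\Gamma$ is standard Gaussian and $\Gamma,W,F$ are independent. The state $S$ is a function of $(\Gamma,W)$, since $F$ is not used before the block. Given $(S,W,F)$ we can generate the block's examples, run the learner from $S$, and compute $z$.

The lemma therefore gives a subspace $U_j$ of dimension less than $r$, with $(U_j,G_{j+1})$ independent of $F$, such that

$$\mathrm{dist}(z,U_j)\le2\sqrt{\ell/\ell'}\,\|G_j^\top z\|\le3\|G_j^\top z\|\tag{7}$$

except with probability $3(M+r)/(r\ell')\le CMk/n^2\le Cc$.

The subspace $G_{j+1}^\top U_j$ has dimension at most $m/16$ and is independent of $\Xi_{j+1}$. By (2), except with probability $e^{-m/32}$,

$$\|G_{j+1}^\top z'\|\le2\|\Xi_{j+1}^\top G_{j+1}^\top z'\|\qquad\text{for all }z'\in U_j.\tag{8}$$

Apply (8) to the projection of $z$ on $U_j$. For a regular draw, (5) and (7) then give

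$$\begin{aligned}\|G_{j+1}^\top z\|&\le2\|\Xi_{j+1}^\top G_{j+1}^\top z\|+(2\|\Xi_{j+1}\|+1)\,\|G_{j+1}\|\,\mathrm{dist}(z,U_j)\\&\le2k^{j/2}+C\sqrt k\,\|G_j^\top z\|.\end{aligned}\tag{9}$$

*Conclusion.* For small $c$, (7) and (8) hold for all $j$ with probability at least $0.99$. Let $\Pi$ be the projection on $U_P$. Since $v$ is independent of $U_P$, we have $\mathrm E\|\Pi v\|^2\le r/n\le1/k$. So $\|\Pi v\|\le10/\sqrt k$ with probability at least $0.99$.

These events, regularity and (6) hold together with probability at least $0.96$. In that case induction on (9) gives $\|G_j^\top z\|\le Ck^{(j-1)/2}$ for all $j\le P+1$. In particular $\|z\|\le Ck^{P/2}$, and

$$|v\cdot z|\le\|\Pi v\|\,\|z\|+\|v\|\,\mathrm{dist}(z,U_P)\le C_*k^{(P-1)/2}.$$

The constant $C_*\ge1$ depends only on $P$, and not on $\alpha$ or the learner. Set $\alpha=k^{-(P-1)/2}/(100C_*)$. Then (4) gives $\mathrm E[yf(x)]\le0.01+0.04$.

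Conditioning on regularity raises this bound to at most $0.06/0.99<1/10$. Dividing all inputs by a constant gives (a) and does not affect (b). ■

### 5.2 Making the Inputs Look Uniform

Say that a distribution has *wedge density at most $L$* if any two hyperplanes at angle $\theta$ disagree with probability at most $L\theta$. The uniform distribution has wedge density $1/\pi$. Wedge density at most $\lambda/\gamma$ implies $\lambda$-goodness.

Each $Q_i$ lives in a proper subspace, so it is far from good. We need to blur it and then dilute it with a well-spread background. Both steps could give away the target. Gaussian blur sometimes flips a label, and uniformly distributed background examples would let the learner find the target directly. The next lemma avoids both problems. We identify $\mathbb R^n$ with the first $n$ coordinates of $\mathbb R^d$.

**Lemma 9** *For every $\eta\in(0,1]$ there is $C_\eta\ge1$ such that the following holds for all $d\ge4$ and $n=\lfloor d/2\rfloor$. There are a random vector $g\in\mathbb R^d$ and a distribution $B$ on labeled examples such that:*

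*(a) The inputs of $B$ have wedge density at most $(1+\eta)/\pi$.*

*(b) Suppose $x$ is independent of $g$ and $\mathrm E(q\cdot x)^2\le1$ for all unit $q$. Then $x+\sigma g$ has wedge density at most $92/\sigma$ for each $\sigma\in(0,1]$.*

*(c) For every unit $w\in\mathbb R^n$ there is $u(w)\in\mathbb R^d$ whose first $n$ coordinates equal $w$, such that $|u(w)\cdot g|\le C_\eta$ almost surely, and $y\,u(w)\cdot x>0$ almost surely under $B$.*

Neither $g$ nor $B$ depends on $w$. Thus $B$ has almost the wedge density of the uniform distribution, yet its labeled examples carry no information about which $u(w)$ is the target.

The idea is to build $g$ and $B$ from a fixed pool of $O(d)$ Gaussian vectors. Such a pool is large enough to look Gaussian in every two-dimensional projection. It is also small enough that the spare coordinates of $u(w)$ can cancel all its large inner products with the pool. This cancellation is the dual form of Kashin's theorem [13], familiar from Kashin representations [16]. The details are in the appendix.

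### 5.3 The Adversary

**Theorem 10** *For every integer $P\ge1$ and every $\eta\in(0,1]$ there is $c>0$ such that the following holds for all $T\ge1$ and $K\ge0$. Suppose that $\lambda\ge(1+\eta)\gamma/\pi$ and*

$$d\le M\le c\,d^2R^{-1/P},\qquad\text{where }R=\max\{1,\varepsilon/(d\bar\gamma)\}.$$

*Then for every $M$-bit learner there are $\lambda$-good distributions $D_1,\dots,D_T$ and a $K$-shift legal target sequence, all fixed in advance, on which its average error is at least $c\,\varepsilon$.*

**Corollary 11** *Fix $a,\delta>0$ and $\eta\in(0,1]$, and let $d$ be sufficiently large. Suppose that $\gamma\ge d^{-a}$, that $\lambda\ge(1+\eta)\gamma/\pi$, and that $Cd\log(2/\gamma)\le M\le d^{2-\delta}$ for a suitable absolute constant $C$. Then, for all $T$ and $K$, the minimax average error of $M$-bit learners is $\Theta(\varepsilon)$, and the rounded Modified Perceptron attains it. The implied constants depend only on $a,\delta,\eta$.*

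**Proof:** We have $R\le1/\gamma\le d^a$. With $P=\lceil2a/\delta\rceil$ and $d$ large, $cd^2R^{-1/P}\ge cd^{2-\delta/2}\ge d^{2-\delta}$. Now combine Theorems 4 and 10. ■

Three examples with $K=0$ and large $T$ show the size of the effect.

- If $\gamma=\lambda=d^{-7}$, the best error with $d^{2-\delta}$ bits is $\Theta(d^{-2})$. Theorem 5 gives $\tilde O(d^{-3})$.
- If $\lambda=d^{-2}$ and $\gamma=d^{-3}$, every learner with $d^{2-\delta}$ bits has constant error. Theorem 5 gives $\tilde O(d^{-1/2})$.
- If $d\gamma$ and $d\lambda$ stay fixed as $d$ grows, then $R$ is bounded. The lower bound then extends to a constant fraction of $d^2$ bits.

**Proof of Theorem 10:** All constants depend only on $P$ and $\eta$. Let $c_1$ be the constant of Lemma 6, and put $n=\lfloor d/2\rfloor$ and $k=\lceil R^{1/P}\rceil$. For small $c$, the hypothesis forces $d\ge4$ and $n\le M\le c_1n^2/k$, so Lemma 6 applies. Apply Lemma 9 with $\eta/2$ in place of $\eta$.

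We claim that $\varepsilon\sqrt R\le\pi\lambda/\gamma$. If $R=1$, this holds because $\varepsilon\le1$. Otherwise $\varepsilon^2R=\varepsilon^3/(d\bar\gamma)\le\lambda^2/\gamma^2$. Since $k^P\le2^PR$, the margin $\rho=c_1k^{-P/2}$ of Lemma 6 satisfies

$$\rho=\Omega(\varepsilon\gamma/\lambda).\tag{10}$$

Set $\sigma=\rho/(2C_{\eta/2})$ and $\mu=c_2\varepsilon$, where $c_2$ is a small constant.

*One phase.* Draw $w,Q_1,\dots,Q_{k^P}$ from Lemma 6, and hold the target at the normalization of $u(w)$. The phase has $k^P$ stages of $\lceil2d/\varepsilon\rceil$ steps each. At each step of stage $i$, the example is *hard* with probability $\mu$, and otherwise it is drawn from $B$. A hard example is $(x+\sigma g,y)$, with $(x,y)\sim Q_i$ and a fresh copy of $g$.

All labels agree with the target. For background examples this is Lemma 9(c). For hard examples,

$$y\,u(w)\cdot(x+\sigma g)\ge\rho-\sigma C_{\eta/2}>0.$$

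By Lemma 9 and (10), the wedge density of the mixture is at most

$$\frac{1+\eta/2}{\pi}+\frac{92\mu}{\sigma}\le\Big(1-\frac\eta4\Big)\frac\lambda\gamma+O(c_2)\frac\lambda\gamma.$$

For small $c_2$ this is at most $\lambda/\gamma$, so the mixture is $\lambda$-good.

*The error within a phase.* Suppose the learner's state at the start of the phase is independent of the draw from Lemma 6. Consider a step $t$ in stage $i$. Condition on that starting state and on the tape. For the earlier steps of the phase, also condition on which steps were hard, on the background examples, and on the copies of $g$. All of these are independent of the $Q_j$ and their samples.

What remains is a deterministic $M$-bit learner that reads fixed numbers of examples from $Q_1,\dots,Q_i$. The number from $Q_i$ has mean at most $3c_2d$. For small $c_2$, it is at most $c_1n$ with probability at least $0.9$.

In that case apply Lemma 6(b) to $f(x)=\mathrm E_g\,h_t(x+\sigma g)$. It shows that $h_t$ misclassifies a fresh hard example with probability at least $0.45$. So at every step of the phase,

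$$\mathrm E[\mathtt{err}_t]\ge0.4\mu.\tag{11}$$

*Joining the phases.* A phase has length $T_0=k^P\lceil2d/\varepsilon\rceil\ge2/\bar\gamma$. Start a phase at time $1$, draw later phases independently, and stop at time $T$.

If $(K+1)/T\ge\gamma$, then $T_0\ge T/(K+1)$. We run the phases back to back, which takes at most $K$ shifts.

Otherwise $T_0\ge1/\gamma$. Between phases we spend $\lceil\pi/\gamma\rceil\le5T_0$ steps moving the target along the shortest arc to its next value, and we draw all examples from $B$. Both endpoints classify $B$ strictly correctly. They are therefore not antipodal, and every point of the arc also classifies $B$ correctly. The examples seen during the move are thus independent of its destination. No shifts are used.

In both cases the independence needed for (11) holds, and at least $T/6$ steps lie in phases. The average error over this random adversary is at least $\mu/15$. Some realization of the distributions and targets achieves at least this value. ■

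The Modified Perceptron with exact real arithmetic is not literally an $M$-bit learner. Under the assumptions of Corollary 11, its worst-case error is nevertheless $\Theta(\varepsilon)$, which settles the question of [5] for that algorithm.

To see this, start a copy from the same vector at the beginning of a phase, and round the copy to angle $\tau$ after each update. Reflections preserve angles, so the two stay within angle $T_0\tau$ until their predictions first differ. Our distributions have wedge density at most $\lambda/\gamma$, so the predictions differ during the phase with probability at most $T_0^2\tau\lambda/\gamma$. Some $\tau=d^{-O(1)}$ makes this less than $\mu/5$. Given its starting vector, the copy needs only $O(d\log d)$ bits, so (11) applies to it.

The constant in Theorem 10 decays with $P$. We therefore do not determine the minimax error up to constants when $1/\gamma$ is superpolynomial in $d$, or throughout the window between $d^{2-o(1)}$ bits and the memory of Theorem 5.

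## A Additional Proofs

### A.1 Proof of Theorem 5

Take a net of angular radius $\gamma$ with at most $2^\Lambda$ vectors, where $\Lambda=O(d\log(2/\gamma))$ is an integer. Round each input to a grid, moving it by at most $\gamma/(4\sqrt d)$.

The learner stores the rounded examples on which it has erred. Each net vector gets weight $2^{-j}$, where $j$ is the number of stored examples it misclassifies. The learner predicts by a weighted vote on the rounded input. When the list reaches $5\Lambda$ examples, it is emptied. Each example takes $O(d\log(d/\gamma))$ bits, which gives the memory bound.

Each mistake multiplies the total weight by at most $3/4$. When the list is full, the total weight is at most $2^\Lambda(3/4)^{5\Lambda}\le2^{-\Lambda}$, so every net vector has misclassified at least $\Lambda$ stored examples. Hence, in any interval, the learner makes at most $10\Lambda$ mistakes plus five times the number that any one net vector makes on the rounded examples.

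For the analysis, start a new interval after $m$ steps or at a shift, whichever comes first. There are at most $T/m+K+1$ intervals. In each, compare with the net vector closest to its first target.

That vector is within angle $m\gamma$ of every target in the interval, so it errs on the true input with probability at most $m\lambda$. By Lemma 3, rounding changes its prediction with probability at most $5\lambda$. The average error is therefore at most

$$5(m+5)\lambda+10\Lambda/m+10\Lambda(K+1)/T.$$

Take $m=\lceil\sqrt{\Lambda/\lambda}\rceil$. ■

### A.2 Proof of Lemma 9

We use two published results.

- *Uniform convergence* [23, Section 8.3]. For a class of sets of VC dimension $v$ and $N$ independent samples, the largest difference between empirical and true probabilities has expectation $O(\sqrt{v/N})$.
- *Kashin's theorem* [13, 22]. For each $\vartheta<1$ there is $C(\vartheta)$ such that, with probability at least $1/2$, a uniformly random subspace of $\mathbb R^N$ of a given dimension at most $\vartheta N$ satisfies $\|b\|_2\le C(\vartheta)\|b\|_1/\sqrt N$ for all its elements $b$.

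Two unit vectors at angle $\theta<\pi$ can be written as $\cos(\theta/2)p\pm\sin(\theta/2)q$ with $p,q$ orthonormal. They disagree on $X$ only if $|p\cdot X|\le\tan(\theta/2)|q\cdot X|$. By subdividing the arc between them ever more finely, we see that $X$ has wedge density at most $L$ provided that

$$\Pr(|p\cdot X|\le\tau|q\cdot X|)\le2L\tau\quad\text{for all orthonormal }p,q\text{ and all }\tau>0.\tag{12}$$

*The pool.* Let $\delta_0\le1/16$ be a constant depending on $\eta$, chosen below. Let $A$ be an $N\times d$ standard Gaussian matrix with rows $a_1,\dots,a_N$, where $N/d$ is a sufficiently large integer depending on $\delta_0$. Write $A=[A_1\ A_2]$, where $A_1$ has $n+1$ columns. Then $A_2$ has at least $d/4$ columns. With positive probability, all of the following hold, and we fix such an $A$.

1. For every Boolean combination of at most six affine halfspaces, the fraction of rows in it is within $\delta_0$ of its Gaussian measure. (These sets form a class of VC dimension $O(d)$.)
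2. $\|A\|\le3\sqrt N$.
3. Every $b\in\ker A_2^\top$ satisfies $\|b\|_2\le C_0\|b\|_1/(3\sqrt N)$, where $C_0$ depends only on $N/d$.

For a unit vector $w'\in\mathbb R^{n+1}$, linear programming duality and properties 2 and 3 give

$$\min_{w''}\|A_1w'+A_2w''\|_\infty=\max\{b\cdot A_1w':\ A_2^\top b=0,\ \|b\|_1\le1\}\le C_0.$$

So $w'$ has an extension $u\in\mathbb R^d$ with $\|Au\|_\infty\le C_0$. We call this a *flat extension*, and choose the one of least Euclidean norm.

*The blur.* Let $I_0,I_1,\dots$ be uniform row indices and $\xi_1,\xi_2,\dots$ be uniform on $[-1,1]$, all independent. Define

$$g=\sum_{j\ge1}2^{-j}\xi_j\,a_{I_j}.$$

Then $|u\cdot g|\le\|Au\|_\infty$ for every $u$. Fix orthonormal $p,q$, and put

$$H=\sum_{j\ge1}2^{-j}|q\cdot a_{I_j}|,\qquad J=\min\{j\ge1:|p\cdot a_{I_j}|\ge1/16\},\qquad h=2^{-J}|p\cdot a_{I_J}|.$$

We have $|q\cdot g|\le H$, and $\mathrm E H^2\le9$ by property 2. By property 1, at most one eighth of the rows have $|p\cdot a_i|<1/16$. Hence $\mathrm E\,4^J\le8$ and $\mathrm E\,h^{-2}\le2048<46^2$.

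Let $\mathcal C$ consist of $I_1,I_2,\dots$ and all $\xi_j$ with $j\ne J$. Given $\mathcal C$, the values $H$ and $h$ are fixed, and $p\cdot g$ is uniform on an interval of length $2h$. For $X=x+\sigma g$, the probability in (12) is therefore at most

$$\mathrm E\,\frac{\tau(|q\cdot x|+\sigma H)}{\sigma h}\le\frac{4\cdot46\,\tau}{\sigma}$$

by the Cauchy–Schwarz inequality. This proves (b).

*The background.* Let $X=a_{I_0}+\kappa g$, for a small constant $\kappa\le1$. Condition on $\mathcal C$, so that $\kappa\,p\cdot g$ is uniform on some interval $[e-\kappa h,e+\kappa h]$. For $a\in\mathbb R^d$, put $l(a)=\tau(|q\cdot a|+\kappa H)$ and

$$\psi(a)=\Pr\big(|p\cdot a+\kappa\,p\cdot g|\le l(a)\,\big|\,\mathcal C\big)=\frac{\big(\min\{2l(a),\ 2\kappa h,\ l(a)+\kappa h-|p\cdot a+e|\}\big)_+}{2\kappa h}.$$

The conditional probability of the event in (12) is at most the average of $\psi$ over the rows. We compare this with the average of $\psi$ over a standard Gaussian vector $a$.

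For Gaussian $a$, the coordinate $p\cdot a$ is independent of $l(a)$ and has density at most $1/\sqrt{2\pi}$. The Gaussian average of $\psi$ is therefore at most

$$2\,\mathrm E[l(a)]/\sqrt{2\pi}\le2\tau/\pi+\tau\kappa H.$$

Let $Y\ge1$ be another constant, and put $\psi_0=\tau(Y+\kappa H)/(\kappa h)$. Each superlevel set of $\psi$ is a Boolean combination of at most six halfspaces. Integrating property 1 over the levels shows that the row average of $\min\{\psi,\psi_0\}$ exceeds its Gaussian average by at most $\delta_0\psi_0$.

Since $\psi(a)\le l(a)/(\kappa h)$, the remainder $(\psi-\psi_0)_+$ is at most $\tau(q\cdot a)^2/(Y\kappa h)$. By property 2, its row average is at most $9\tau/(Y\kappa h)$. Adding these bounds and averaging over $\mathcal C$ gives

$$\Pr(|p\cdot X|\le\tau|q\cdot X|)\le\tau\left(\frac2\pi+3\kappa+\frac{46}{\kappa}\Big(\delta_0(Y+3)+\frac9Y\Big)\right).$$

Choose $\kappa$ small, then $Y$ large, and then $\delta_0$ small, all as functions of $\eta$. By (12), $X$ then has wedge density at most $(1+\eta/3)/\pi$.

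*The labels and targets.* Let $u_0$ be the flat extension of the $(n+1)$st coordinate vector, so that $\|u_0\|\ge1$. Using $p=u_0/\|u_0\|$ above gives $\Pr(|u_0\cdot X|<\beta)\le46\beta/\kappa$. Choose a constant $\beta>0$ so small that $\Pr(|u_0\cdot X|\ge\beta)\ge1/(1+\eta/3)$.

Let $B$ be the law of $(X,\mathrm{sign}(u_0\cdot X))$ conditioned on this event. Its wedge density is at most $(1+\eta/3)^2/\pi\le(1+\eta)/\pi$, which proves (a).

Given a unit vector $w\in\mathbb R^n$, let $u_1$ be the flat extension of $(w,0)$, and set

$$u(w)=u_1+(3C_0/\beta)\,u_0.$$

The first $n$ coordinates of $u(w)$ equal $w$, and $|u(w)\cdot g|\le C_0+3C_0^2/\beta$. Every example $(x,y)$ from $B$ has $|u_1\cdot x|\le2C_0$ and $y\,u_0\cdot x\ge\beta$. Hence $y\,u(w)\cdot x\ge C_0>0$, which proves (c). ■
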